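\documentclass[11pt]{amsart}

\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage[comma,sort,compress,numbers]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newcommand{\one}{{\bf 1}}
\newcommand{\bbr}{{\mathbb R}}
\newcommand{\bbz}{{\mathbb Z}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}
\newtheorem{question}{Question}
\numberwithin{equation}{section}

\def\ol{\overline}
\def\E{{\rm E}}
\def\esd{{\rm ESD}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\im}{Im}
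\DeclareMathOperator{\law}{law}

\begin{document}

\title[Singular spectrum of deformed stationary matrices]{The singular spectrum of deformed Gaussian matrices with stationary entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider symmetric random matrices built from a stationary Gaussian field with an arbitrary integrable spectral density. Their limiting spectral distribution is shown to be absolutely continuous if and only if the symmetrized density does not vanish on any product of two sets whose normalized measures add up to more than one. Under the same condition, every non-random subsequential limit stays absolutely continuous when an arbitrary independent sequence of Hermitian matrices is added. For a deterministic added sequence and any integrable density, we identify the atoms and the singular continuous part of each limit.
\end{abstract}

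\maketitle

\section{Introduction}\label{intro}

Let $a$ and $b\ge0$ be self-adjoint operators affiliated with a tracial $W^*$-probability space $(\cN,\tau)$. Let $\xi$ be free from the pair $(a,b)$ and have the standard semicircle law $\mu_s$. The laws of $a+\xi$ and $b^{1/2}\xi b^{1/2}$ are the free additive convolution $\law(a)\boxplus\mu_s$ and the free multiplicative convolution $\law(b)\boxtimes\mu_s$. By \citet{biane}, the first is always absolutely continuous, and \citet{belinschi08} found the Lebesgue decomposition of a general additive convolution. \citet{CH} proved that the second is absolutely continuous if $b$ is bounded away from zero and has finite mean. By Theorem 1.9 of \citet{AHK}, it is now known to be enough that $b$ has no kernel.

These results depend only on the separate laws of the operators. When $a$ and $b$ are both present, their relative position matters.

\begin{question}\label{q1}
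What is the singular part of the law of $a+b^{1/2}\xi b^{1/2}$?
\end{question}

Write $\nu^{\rm sing}$ and $\nu^{\rm sc}$ for the singular and the singular continuous parts of a measure $\nu$ on $\bbr$. Given a projection $p$, let $e$ be the largest projection below $p$ which commutes with $a$, and define
\begin{equation}\label{eq.muap}
 \mu_{a,p}(K):=\tau\bigl(e\,\one_K(a)\bigr),\qquad K\subset\bbr\text{ Borel}\,.
\end{equation}
The answer to Question \ref{q1} has a short proof, and it serves as a model for the main results.

\begin{theorem}\label{t1}
Let $a,b,\xi$ be as above, with no moment assumptions, and let $p$ be the projection onto $\ker b$. The singular part of the law of $a+b^{1/2}\xi b^{1/2}$ is $\mu_{a,p}^{\rm sing}$.
\end{theorem}

The main subject of this note is the following random matrix model. Let $f\ge0$ be integrable on $[-\pi,\pi]^2$ and even, meaning that $f(-x,-y)=f(x,y)$. Let $(G_{i,j}:i,j\in\bbz)$ be a centered stationary Gaussian field with
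\begin{equation}\label{eq.cov}
 \E(G_{i,j}G_{i+k,j+l})=\int_{-\pi}^\pi\int_{-\pi}^\pi e^{\iota(kx+ly)}f(x,y)\,dx\,dy\,,
\end{equation}
where $\iota=\sqrt{-1}$, and set
\[
 \ol G_N(i,j):=(G_{i,j}+G_{j,i})/\sqrt N,\qquad 1\le i,j\le N\,.
\]
By Theorem 2.1 of \citet{CHS}, the empirical spectral distribution $\esd(\ol G_N)$ converges weakly in probability to a non-random probability measure $\nu_f$. Theorem 1.2 of \cite{CH} states that $\nu_f$ is absolutely continuous if
\[
 F(x,y):=f(x,y)+f(y,x)
\]
is essentially bounded away from zero. The proof splits off a free semicircular summand, and so it needs that lower bound.

We allow $F$ to vanish on an arbitrary set, and we add an arbitrary matrix. By a \emph{limit law} of a sequence of Hermitian random matrices we mean a non-random probability measure to which the ESD converges weakly in probability along some subsequence.

\begin{question}\label{q2}
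Exactly which $f$ make $\nu_f$ absolutely continuous? Which $f$ make every limit law of $A_N+\ol G_N$ absolutely continuous, for every choice of Hermitian matrices $A_N$ independent of the field?
\end{question}

The two parts have the same answer. Let $s\ge0$ be a symmetric integrable kernel on a standard Borel probability space $(\Omega,\ell)$, and write $|I|:=\ell(I)$. Call a pair $(I,J)$ of Borel sets a \emph{null pair} if $s=0$ almost everywhere on $I\times J$. Define
\[
 \kappa(s):=\sup_{(I,J)\text{ null}}\bigl(|I|+|J|-1\bigr),\qquad
 Z(s):=\{x:s(x,\cdot)=0\text{ a.e.}\}\,.
\]
Since $(Z(s),\Omega)$ is a null pair, $\kappa(s)\ge|Z(s)|\ge0$. The condition $\kappa(s)=0$ is the measurable form of Hall's marriage condition. For the kernel $F$, we take $\Omega=[-\pi,\pi]$ and let $\ell$ be the Lebesgue measure divided by $2\pi$.

\begin{theorem}\label{t2}
Let $f$ be non-negative, even and integrable.
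\begin{enumerate}
\item[(a)] One has $\nu_f(dx)=\kappa(F)\,\delta_0(dx)+\rho(x)\,dx$, where $0\le\rho(x)\le1/(\pi|x|)$.
\item[(b)] Let $(A_N)$ be any sequence of $N\times N$ Hermitian matrices, deterministic or independent of $(G_{i,j})$. Every limit law $\nu$ of $A_N+\ol G_N$ satisfies
\[
 \nu^{\rm sing}(\bbr)\le\kappa(F)\qquad\text{and}\qquad\nu^{\rm sc}(\bbr)\le|Z(F)|\,.
\]
Each of the two bounds is attained for some deterministic $(A_N)$.
\end{enumerate}
In particular, the following are equivalent: $\kappa(F)=0$; $\nu_f$ is absolutely continuous; for every $(A_N)$ as in {\rm(b)}, all limit laws of $A_N+\ol G_N$ are absolutely continuous.
\end{theorem}

For example, $\kappa(F)=0$ if $F>0$ almost everywhere on a strip $\{|x-y|<\delta\}$, however thin, because $|I|+|J|>1$ forces $|I\cap J|>0$. For $f=\one(|x|+|y|\le c)$ with $0<c\le\pi$, one has $\kappa(F)=1-c/\pi$, so that the critical case $c=\pi$ is absolutely continuous.

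Theorem \ref{t2} comes from an exact description of the singular part. Suppose that
\[
 \cD=L^\infty(\Omega,\ell)\subset\cM\subset\cN
\]
are von Neumann algebras, and that the faithful normal tracial state $\tau$ of $\cN$ restricts to $\av\phi:=\int\phi\,d\ell$ on $\cD$. Let $\E_\cD$ and $\E_\cM$ be the trace preserving conditional expectations. Write $p_I\in\cD$ for the indicator of $I$, write $\rk T$ for the trace of the support projection of an operator $T$, and put $(S\phi)(x):=\int s(x,y)\phi(y)\,\ell(dy)$. Let $a$ and $H$ be self-adjoint, possibly unbounded, and affiliated with $\cM$ and $\cN$ respectively. Consider the following hypotheses.
\begin{enumerate}
\item[(H1)] $p_JHp_I=0$ for every null pair $(I,J)$.
\item[(H2)] For $\im z>0$, the operator $M(z):=\E_\cM[(a+H-z)^{-1}]$ satisfies
\[
 \bigl(a-z-S\,\E_\cD M(z)\bigr)M(z)=1\,.
\]
\end{enumerate}
The second is the Dyson equation for an operator-valued semicircular element with covariance $S\circ\E_\cD$. Proposition \ref{p.model} shows that for deterministic $A_N$, every limit law of $A_N+\ol G_N$ is the law of such a sum $a+H$. There $s(x,y)=4\pi^2F(x,-y)$, the operator $a$ is the limit of $A_N$, and $\cD$ is generated by the limit of the shift matrices.

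\begin{theorem}\label{t3}
Let $s$ be non-negative, symmetric and integrable, assume {\rm(H1)} and {\rm(H2)}, and let $\nu$ be the law of $a+H$. Then, for every $\lambda\in\bbr$,
\begin{equation}\label{eq.atoms}
 \nu(\{\lambda\})=\max_{(I,J)\text{ null}}\Bigl(|I|+|J|-1-\rk\bigl(p_J(a-\lambda)p_I\bigr)\Bigr)\,.
\end{equation}
Furthermore, with $Z:=Z(s)$,
\begin{equation}\label{eq.sc}
 \nu^{\rm sc}=\mu_{a,p_Z}^{\rm sc}\,.
\end{equation}
In particular, $\nu^{\rm sing}$ depends on $s$ only through the set $\{s=0\}$.
\end{theorem}

The closest earlier results concern $a=0$. If $S$ is bounded on bounded functions, Theorem 2.1 of \citet{AEK} gives an $L^2$ bound on the solution of the Dyson equation, and hence a density away from the origin. Our bound on $\rho$, and Lemma \ref{l.apriori} behind it, adapt their argument. For kernels that are constant on finitely many equal blocks, the atom at the origin is found in Proposition 2.1 of \citet{KR}. What is new in Theorem \ref{t2}(a) is thus the mass of the atom for a general kernel. For general bounded $a$, \citet{AltEK} obtain a H\"older continuous density under a flatness assumption, which here means that $s$ is bounded above and away from zero. Atoms of sums that are free with amalgamation are studied in \cite{BBL,belinschi18}, and atoms of polynomials and pencils in finitely many free variables are expressed through ranks in \cite{MSY,ACSY}. Formula \eqref{eq.atoms} is a continuous analogue of the K\H{o}nig--Egerv\'ary theorem for mixed matrices; see \citet{murota}.

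To our knowledge, Theorems \ref{t2}(b) and \ref{t3} are new. They cannot be read off from block or flat approximations of $s$, since the Lebesgue decomposition is not continuous under weak limits. We work instead at a typical point of the singular spectrum, using the theorem of \citet{poltoratski} on ratios of Stieltjes transforms, a familiar tool in perturbation theory \cite{JL,LT}. We show that such a point either comes from $Z$ alone, or is an eigenvalue of a compression $p_Iap_I$. All these compressions together have only countably many eigenvalues. Section \ref{sec:proof} contains the proofs, and the results quoted in them are stated in Section \ref{sec:appendix}.

\section{Proofs}\label{sec:proof}

Sums and products of unbounded operators are taken in the $*$-algebra of operators affiliated with $\cN$. Unless something else is said, limits of operators are limits in measure. The standard properties listed in Fact \ref{f.measure} are used throughout. We write $\im T:=(T-T^*)/2\iota$, and $g_\sigma(z):=\int(t-z)^{-1}\sigma(dt)$ for a finite measure $\sigma$.

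We prove Theorem \ref{t3} first, then Theorem \ref{t2}, and finally Theorem \ref{t1}. The first lemma explains the role of the measure \eqref{eq.muap}.

\begin{lemma}\label{l.reduce}
Let $a$ and $H$ be self-adjoint, and let $p$ be a projection with $Hp=0$. Then $\law(a+H)\ge\mu_{a,p}$. If $K$ is a Borel set with $\one_K(a+H)\le p$, then the two measures have the same restriction to $K$.
\end{lemma}

\begin{proof}
Let $X:=a+H$, and let $e$ be as in \eqref{eq.muap}. Since $He=eH=0$, the projection $e$ commutes with $X$ and $eX=ea$. Therefore $\mu_{a,p}(\cdot)=\tau(e\one_{(\cdot)}(X))$, which gives the inequality. If $P:=\one_K(X)\le p$, then $HP=PH=0$, so $aP=XP=PX=Pa$. Hence $P\le e$, and the second claim follows.
\end{proof}

Until the end of the proof of Theorem \ref{t3}, we assume its hypotheses, fix a Borel version of $s$, and put $X:=a+H$. For $\im z>0$ write
\[
 M:=M(z),\qquad m:=\E_\cD M,\qquad g:=\tau(M)=g_\nu(z),\qquad\omega:=z+Sm\,,
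\]
\[
 v:=\im m,\qquad u:=\im\omega=\im z+Sv\,.
\]
By (H2), $M$ is the inverse of $a-\omega$. Consequently,
\begin{equation}\label{eq.ward}
 \omega M=aM-1,\qquad M\omega=Ma-1,\qquad\im M=MuM^*=M^*uM\,.
\end{equation}

Left multiplication by $p_I$ and right multiplication by $\one_K(X)$ are commuting spectral measures on $L^2(\cN)$. Hence there is a probability measure $\Pi$ on $\Omega\times\bbr$ with $\Pi(I\times K)=\tau(p_I\one_K(X))$. Disintegrate it in both directions:
\begin{equation}\label{eq.disint}
 \Pi(dx,dt)=\ell(dx)\,\nu_x(dt)=\nu(dt)\,\pi_t(dx)\,.
\end{equation}
We always use the version $m(x)=g_{\nu_x}(z)$ of $m$. In particular, $v>0$.

\begin{lemma}\label{l.apriori}
One has $uv\le1$ almost everywhere, and $\bigl\|\,|m|\,S|m|\,\bigr\|_2\le1$.
\end{lemma}

\begin{proof}
Let $u_L:=u\wedge L$. By \eqref{eq.ward} and the Schwarz inequality for $\E_\cD$,
\[
 v\ge\E_\cD(M^*u_LM)\ge\bigl|\E_\cD(u_L^{1/2}M)\bigr|^2=u_L|m|^2\,.
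\]
Thus $u|m|^2\le v$, and $uv\le1$ follows since $v\le|m|$. We also get $|m|^2Sv\le v$. By the Cauchy--Schwarz inequality, $(S|m|)^2\le Sv\cdot S(|m|^2/v)$. Hence, by the symmetry of $s$,
\[
 \av{|m|^2(S|m|)^2}\le\av{v\,S(|m|^2/v)}=\av{(Sv)\,|m|^2/v}\le1\,.\qedhere
\]
\end{proof}

\begin{prop}\label{p.atoms}
Formula \eqref{eq.atoms} holds. The inequality ``$\ge$'' in it requires only {\rm(H1)}.
\end{prop}

\begin{proof}
Replacing $a$ by $a-\lambda$, we may assume that $\lambda=0$. For a null pair $(I,J)$, (H1) gives $X=p_Jap_I+p_{J^c}Xp_I+Xp_{I^c}$. Hence
\[
 1-\nu(\{0\})=\rk X\le\rk(p_Jap_I)+(1-|J|)+(1-|I|)\,,
\]
which is the inequality ``$\ge$''. It remains to find a null pair for which the reverse inequality holds.

Let $P:=\one_{\{0\}}(X)$, and define
\[
 W:=\E_\cM P,\qquad w:=\E_\cD P,\qquad h:=Sw\,,
\]
\[
 I:=\{w>0\},\qquad C:=\{h>0\},\qquad J:=C^c\,.
\]
Since $\int_Jh\,d\ell=0$, the pair $(I,J)$ is null. Let $q$ be the support projection of $W$. From $\tau(p_{I^c}P)=0$ we get $P\le p_I$ and $q\le p_I$. Next,
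\[
 p_JaP=p_JXP-p_JHp_IP=0\,.
\]
The kernel projection of $p_Ja$ lies in $\cM$ and dominates $P$. It therefore dominates $W$, and hence $q$. Thus $\rk(p_Jap_I)\le|I|-\tau(q)$, and it suffices to prove that
\begin{equation}\label{eq.goal}
 \tau(q)\ge\nu(\{0\})+|C|\,.
\end{equation}

Take $z=\iota\eps$, and let $\eps\downarrow0$ along a sequence. By the spectral theorem, $\|zM\|\le1$ and $-zM\to W$ in $L^2$. It follows that $-zm\to w$ and, by dominated convergence, that $-z\omega\to h$ in $L^1$. Taking real parts,
\[
 \eps\im M\to W,\qquad\eps v\to w,\qquad\eps u\to h\,.
\]
Since $uv\le1$, we have $wh=0$, that is, $p_Ip_C=0$. The function $v(x)/\eps=\int(t^2+\eps^2)^{-1}\nu_x(dt)$ increases to a limit $\beta(x)\in(0,\infty]$, and so $u/\eps$ increases to $1+S\beta$. Let $\alpha$ equal $1+S\beta$ on $I$ and $0$ elsewhere. Using $uv\le1$ again, we get $w\alpha\le1$, so $\alpha$ is finite almost everywhere. By Tonelli's theorem,
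\begin{equation}\label{eq.tonelli}
 \av{w\alpha}=\nu(\{0\})+\int_Ch\beta\,d\ell\,.
\end{equation}

Negative powers of $h$ are understood to be zero outside $C$. Put
\[
 T:=h^{-1/2}aWah^{-1/2}\ge0\,.
\]
By \eqref{eq.ward},
\[
 p_CM=p_C(z\omega)^{-1}\bigl(a(zM)-z\bigr)\to h^{-1}aW\,.
\]
Since $p_I+p_C\le1$, \eqref{eq.ward} also gives
\[
 \eps\im M\ge(zM)^*\,p_I\frac u\eps\,(zM)+(p_CM)^*\,\eps u\,(p_CM)\,.
\]
In the limit, $W\ge W(\alpha+ah^{-1}a)W$. Multiplying on both sides by the inverse of $W^{1/2}$ on the range of $q$, we obtain $q\ge W^{1/2}(\alpha+ah^{-1}a)W^{1/2}$. Taking traces,
\begin{equation}\label{eq.first}
 \tau(q)\ge\av{w\alpha}+\tau(T)\,.
\end{equation}

On the other hand, \eqref{eq.ward} implies that $\omega M\omega=aMa-a-\omega$. Therefore
\begin{align*}
 z^{-1}p_CMp_C&=p_C(z\omega)^{-1}\bigl(a(zM)a-za-z\omega\bigr)(z\omega)^{-1}p_C\\
 &\to h^{-1}(h-aWa)h^{-1}\,.
\end{align*}
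Taking real parts shows that the positive operators $\eps^{-1}h^{1/2}(\im M)h^{1/2}$ converge to $p_C-T$. Their traces are $\av{hv/\eps}$, so Fatou's lemma yields
\begin{equation}\label{eq.second}
 |C|-\tau(T)\le\int_Ch\beta\,d\ell\,.
\end{equation}
Together, \eqref{eq.tonelli}, \eqref{eq.first} and \eqref{eq.second} give \eqref{eq.goal}.
\end{proof}

We turn to the singular continuous part. Fix a countable family $\cC$ of Borel subsets of $\Omega$ which is dense for the distance $|I\triangle I'|$.

\begin{lemma}\label{l.countable}
The set
\[
 \Lambda:=\bigl\{\lambda\in\bbr:\rk\bigl(p_I(a-\lambda)p_I\bigr)<|I|\text{ for some Borel set }I\subset\Omega\bigr\}
\]
is countable.
\end{lemma}

\begin{proof}
Replacing $I$ by $I'$ changes $p_I(a-\lambda)p_I$ by an operator of rank at most $2|I\triangle I'|$. So the set $I$ in the definition of $\Lambda$ may be chosen from $\cC$. For a fixed $I$, the strict inequality implies that $\lambda$ is an atom of the law of $p_Iap_I$.
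\end{proof}

The next proposition is the main step. Recall $\pi_\lambda$ from \eqref{eq.disint}.

\begin{prop}\label{p.sc}
For $\nu^{\rm sing}$-almost every $\lambda$, either $\pi_\lambda(Z)=1$ or $\lambda\in\Lambda$.
\end{prop}

\begin{proof}
\emph{Step 1: typical points.} For $C'\in\cC$ and $n\ge1$, let
\[
 \Gamma(C',n):=\Bigl\{x:\int_{C'}\bigl(s(x,y)\wedge1\bigr)\,\ell(dy)\ge\frac2n\Bigr\}\,.
\]
Put $h_t(y):=\int s(x,y)\,\pi_t(dx)$. By \eqref{eq.disint}, for almost every $y$ the function $t\mapsto h_t(y)$ is $\nu$-integrable, and for every Borel set $\Gamma$,
\[
 \omega(y)=z+\int\frac{h_t(y)}{t-z}\,\nu(dt),\qquad
 \tau(Mp_\Gamma)=\int\frac{\pi_t(\Gamma)}{t-z}\,\nu(dt)\,.
\]
Take $z=\lambda+\iota\eps$, with $\eps\downarrow0$ along a fixed sequence. Apply Fact \ref{f.ratio} to the measures $h_t(y)\nu(dt)$, $\nu_x(dt)$ and $\pi_t(\Gamma)\nu(dt)$, and use Fubini's theorem for $\ell\otimes\nu^{\rm sing}$. It follows that $\nu^{\rm sing}$-almost every $\lambda$ has the following properties, where now $h:=h_\lambda$.
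\begin{enumerate}
\item[(i)] $\im g\to\infty$.
\item[(ii)] Almost everywhere on $\Omega$, $h<\infty$, $\omega/g\to h$ and $u/\im g\to h$.
\item[(iii)] Almost everywhere on $\Omega$, $v/\im g$ converges to a finite limit $w$.
\item[(iv)] $\tau(Mp_\Gamma)/g\to\pi_\lambda(\Gamma)$ for each of the countably many sets $\Gamma=\Gamma(C',n)$.
\end{enumerate}
Fix such a $\lambda$, and assume that $\lambda\notin\Lambda$. We must show that $\pi_\lambda(Z)=1$. Define
\[
 Y:=M\,(u/\im g)^{1/2}\,.
\]
By \eqref{eq.ward}, $\E_\cD(YY^*)=v/\im g$. In particular, $\|Y\|_2=1$.

\medskip
\emph{Step 2: $Y\to0$ in measure, and hence in $L^1$.} Let $I:=\{w>0\}$. By (iii) and Egorov's theorem, $I^c$ has subsets $I'$ of measure arbitrarily close to $|I^c|$ for which $\|p_{I'}Y\|_2\to0$. Thus $p_{I^c}Y\to0$.

On $I$ we have $|m|\ge v\to\infty$ almost everywhere, by (i) and (iii). Since $|\omega-z|\le S|m|$, Lemma \ref{l.apriori} implies that $p_I(\omega-\lambda)\to0$. In particular $p_Iu\to0$. From $(a-\omega)Y=(u/\im g)^{1/2}$ we now obtain
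\[
 p_I(a-\lambda)p_IY=p_I(u/\im g)^{1/2}+p_I(\omega-\lambda)Y-p_Iap_{I^c}Y\to0\,.
\]
Therefore $\bigl(p_I(a-\lambda)p_I+p_{I^c}\bigr)Y\to0$. The operator in parentheses does not depend on $\eps$, and it has rank $1$ because $\lambda\notin\Lambda$. It is thus invertible as an affiliated operator, and $Y\to0$.

\medskip
\emph{Step 3: a lower bound on $u$.} Let $C:=\{h>0\}$ and $\theta:=|g|^2/\im g$. By Step 2 and (ii),
\[
 Mp_C=Y\,p_C(\im g/u)^{1/2}\to0\,.
\]
Hence $\omega Mp_C=aMp_C-p_C\to-p_C$. By (ii), $\theta u/|\omega|^2\to1/h$ almost everywhere on $C$. Consequently,
\[
 R:=\theta\,p_CM^*(p_Cu)Mp_C=(\omega Mp_C)^*\,p_C\frac{\theta u}{|\omega|^2}\,(\omega Mp_C)\to\frac{p_C}h\,.
\]
By the resolvent identity, the contractions $R(1+R)^{-1}$ converge to $p_C/(1+h)$ in measure, and so in $L^1$. Put $\phi:=\E_\cD[R(1+R)^{-1}]$. Since $0\le R\le\theta\,p_C(\im M)p_C$ by \eqref{eq.ward}, we have
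\[
 0\le\phi\le\theta v,\qquad\bigl\|\phi-p_C/(1+h)\bigr\|_1\to0\,.
\]
As $u\ge Sv$, it follows that
\begin{equation}\label{eq.lower}
 \theta u(x)\ge\int\bigl(s(x,y)\wedge1\bigr)\phi(y)\,\ell(dy)\ge\int_C\frac{s(x,y)\wedge1}{1+h(y)}\,\ell(dy)-o(1)\,,
\end{equation}
with an error term that does not depend on $x$.

\medskip
\emph{Step 4: conclusion.} Suppose that $\pi_\lambda(Z^c)>0$. Since $\int_{C^c}h\,d\ell=0$, for $\pi_\lambda$-almost every $x$ the function $s(x,\cdot)$ vanishes almost everywhere on $C^c$. Hence there is an $n$ such that
\[
 \pi_\lambda\Bigl\{x:\int_C\bigl(s(x,y)\wedge1\bigr)\,\ell(dy)\ge\frac3n\Bigr\}>0\,.
\]
Choose $C'\in\cC$ with $|C\triangle C'|<1/n$, and let $\Gamma:=\Gamma(C',n)$. Then $\pi_\lambda(\Gamma)>0$, and $\int_C(s(x,y)\wedge1)\,\ell(dy)\ge1/n$ for every $x\in\Gamma$. Choose $L$ with $|\{h>L\}|<1/(2n)$. For $x\in\Gamma$, the last integral in \eqref{eq.lower} is at least $1/(2n(1+L))$. So there is a constant $c>0$ such that $\theta u\ge c$ on $\Gamma$ for all small $\eps$. Since $M/|g|=Y(\theta u)^{-1/2}$, Step 2 gives
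\[
 \frac{|\tau(Mp_\Gamma)|}{|g|}\le c^{-1/2}\|Y\|_1\to0\,.
\]
This contradicts (iv).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Formula \eqref{eq.atoms} is Proposition \ref{p.atoms}. By Lemma \ref{l.countable}, $\nu^{\rm sc}(\Lambda)=0$. By Proposition \ref{p.sc}, $\nu^{\rm sc}$ is therefore carried by a Borel set $K$ on which $\pi_\lambda(Z)=1$. Then
\[
 \tau\bigl(p_{Z^c}\one_K(X)\bigr)=\int_K\pi_t(Z^c)\,\nu(dt)=0\,,
\]
so that $\one_K(X)\le p_Z$. Also $Hp_Z=0$, by (H1) for the pair $(Z,\Omega)$. Lemma \ref{l.reduce} shows that $\nu$ and $\mu_{a,p_Z}$ agree on $K$. Outside $K$ neither has a singular continuous part, since $\mu_{a,p_Z}\le\nu$. This proves \eqref{eq.sc}.
\end{proof}

The following result connects Theorem \ref{t3} with the matrix model. From here on, $\Omega=[-\pi,\pi]$ and
\[
 s(x,y):=4\pi^2F(x,-y)\,.
\]
This kernel is symmetric because $f$ is even. Clearly $\kappa(s)=\kappa(F)$ and $Z(s)=Z(F)$.

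\begin{prop}\label{p.model}
Let $A_N$ be deterministic Hermitian matrices. Suppose that along a subsequence, $\E[\esd(A_N+\ol G_N)]$ converges weakly to a probability measure $\nu$. Then $\nu$ is a limit law of $A_N+\ol G_N$, and there exist $\cD\subset\cM\subset\cN$, $a$ and $H$ such that:
\begin{enumerate}
\item both $(a,H)$ and $(0,H)$ satisfy {\rm(H1)} and {\rm(H2)};
\item $\law(a+H)=\nu$, $\law(H)=\nu_f$ and $\|H\|_2<\infty$;
\item if $A_N(i,j)=\widehat\varphi(j-i)$ for a real function $\varphi=\sum_k\widehat\varphi(k)e^{\iota kx}$ in $L^2(\Omega)$, then $a=\varphi$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Step 1: the field.} The numbers
\[
 b_{k,l}:=\frac1{2\pi}\int_{-\pi}^\pi\int_{-\pi}^\pi e^{-\iota(kx+ly)}\sqrt{f(x,y)}\,dx\,dy
\]
are real and square summable. By Parseval's identity, we may realize \eqref{eq.cov} as $G_{i,j}=\sum_{k,l}b_{k,l}\zeta_{i-k,j-l}$, with i.i.d.\ standard normal $\zeta_{i,j}$. Restricting the sum to $|k|,|l|\le n$ gives a field whose spectral density $f_n$ is a trigonometric polynomial, and $f_n\to f$ in $L^1$. Let $\ol G_N^{(n)}$, $s_n$ and $S_n$ be the corresponding matrix, kernel and operator. With $\tr$ the normalized trace and $\|T\|_2^2=\E\tr(T^*T)$,
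\begin{equation}\label{eq.trunc}
 \sup_N\bigl\|\ol G_N-\ol G_N^{(n)}\bigr\|_2^2\le4\sum_{|k|\vee|l|>n}b_{k,l}^2\to0,\qquad\sup_N\|\ol G_N\|_2<\infty\,.
\end{equation}

\emph{Step 2: the algebras.} Let $\cU$ be a free ultrafilter containing the given subsequence. Let $\cN$ be the tracial ultraproduct of the algebras of bounded random $N\times N$ matrices, with traces $\E\tr$. Let $\cM$ be the subalgebra given by deterministic sequences. For the class $[T_N]$ of a uniformly bounded sequence, we have $\E_\cM[T_N]=[\E T_N]$ and $\rk[T_N]\le\lim_\cU\rk T_N$.

Call a sequence of random matrices $(T_N)$ \emph{tight} if
\[
 \lim_{L\to\infty}\lim_\cU\E\tr\one(|T_N|>L)=0\,.
\]
Equivalently, for each $\delta>0$ there is a uniformly bounded sequence $(T_N^\delta)$ with $\lim_\cU\rk(T_N-T_N^\delta)\le\delta$; one can take $T_N\one(|T_N|\le L)$ for large $L$. Tight sequences therefore form a $*$-algebra. As $\rk([T_N^\delta]-[T_N^{\delta'}])\le\delta+\delta'$, the operators $[T_N^\delta]$ converge in measure as $\delta\downarrow0$, to a limit $[T_N]$ which does not depend on the choices. The map $(T_N)\mapsto[T_N]$ is a unital $*$-homomorphism, and so it respects resolvents. It sends deterministic sequences to operators affiliated with $\cM$. By Fatou's lemma, $\|[T_N]\|_2\le\lim_\cU\|T_N\|_2$.

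The sequences $(\ol G_N)$ and $(A_N+\ol G_N)$ are tight, and hence so is $(A_N)$. Put
\[
 a:=[A_N],\qquad H:=[\ol G_N],\qquad H_n:=[\ol G_N^{(n)}]\,.
\]
Comparing Stieltjes transforms gives claim (2), and $\|H_n-H\|_2\to0$ by \eqref{eq.trunc}.

Let $V_k$ be the $N\times N$ matrix with $V_k(i,j)=\one(j-i=k)$. Then $U:=[V_1]$ is unitary, $[V_k]=U^k$, and $\tau(U^k)=0$ for $k\ne0$. We identify $U$ with the function $e^{\iota x}$, and the von Neumann algebra it generates with $\cD=L^\infty(\Omega)$. Claim (3) is then clear for trigonometric polynomials. It follows in general because $\|\sum_k\widehat\varphi(k)V_k\|_2\le\|\varphi\|_2$.

\medskip
\emph{Step 3: proof of {\rm(H2)}.} Fix $n$. Let $r(k,l)$ be the right hand side of \eqref{eq.cov} for $f_n$, and put $c(k,l):=r(k,l)+r(l,k)$. This function has finite support, and $s_n(x,y)=\sum_{k,l}c(k,l)e^{\iota(kx-ly)}$. We have
\[
 N\,\E\bigl[\ol G_N^{(n)}(i,j)\,\ol G_N^{(n)}(i',j')\bigr]=c(j'-i,i'-j)+c(i'-i,j'-j)\,.
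\]
So, for a deterministic matrix $B$,
\begin{equation}\label{eq.eta}
 \eta_N(B):=\E\bigl[\ol G_N^{(n)}B\,\ol G_N^{(n)}\bigr]=\sum_{k,l}c(k,l)\Bigl(\tr(BV_{-l})V_k+\frac1NV_kB^\top V_l\Bigr)\,.
\end{equation}
Let $Q_N:=(A_N+\ol G_N^{(n)}-z)^{-1}$. Gaussian integration by parts gives $\E[\ol G_N^{(n)}Q_N]=-\E[\eta_N(Q_N)Q_N]$. As a function of $(\zeta_{i,j})$, the variable $\tr(Q_NV_{-l})$ is Lipschitz with constant $O(1/N)$ for fixed $n$ and $z$. By the Gaussian Poincar\'e inequality, its variance is $O(N^{-2})$. Hence, in operator norm,
\[
 \Bigl(A_N-z-\sum_{k,l}c(k,l)\,\E\tr(Q_NV_{-l})\,V_k\Bigr)\E Q_N=1+O(1/N)\,.
\]
For $M_n:=[\E Q_N]=\E_\cM[(a+H_n-z)^{-1}]$, this reads
\[
 (a-z-S_n\E_\cD M_n)M_n=1\,.
\]
As $n\to\infty$, $M_n\to M(z)$ in $L^2$, with $\|M_n\|\le1/\im z$. Since $s_n\to s$ in $L^1$, we get $S_n\E_\cD M_n\to S\,\E_\cD M(z)$ in $L^1$. Passing to the limit in measure proves (H2). The same argument applies with $A_N$ replaced by $0$.

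The variance bound for $l=0$ and \eqref{eq.trunc} show that the variance of $\tr(A_N+\ol G_N-z)^{-1}$ tends to zero. Thus $\nu$ is a limit law.

\medskip
\emph{Step 4: proof of {\rm(H1)}.} Represent trigonometric polynomials $\phi$ and $\psi$ by the corresponding linear combinations $\phi_N$ and $\psi_N$ of the $V_k$. By \eqref{eq.eta},
\[
 \|\psi H_n\phi\|_2^2\le\lim_\cU\tr\bigl(\psi_N^*\psi_N\,\eta_N(\phi_N\phi_N^*)\bigr)=\av{|\psi|^2S_n|\phi|^2}\,.
\]
Let $n\to\infty$, and then let $\phi$ and $\psi$ run through the Fej\'er means of $p_I$ and $p_J$. These converge boundedly almost everywhere, so $\|p_JHp_I\|_2^2\le\av{p_JSp_I}$. The right hand side vanishes for a null pair.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
(a) Apply Proposition \ref{p.model} with $A_N=0$. Formula \eqref{eq.atoms} gives $\nu_f(\{0\})=\kappa(F)$. Since $a=0$, (H2) implies that $1+zm=-mSm$. By Lemma \ref{l.apriori},
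\[
 \Bigl|\int\frac t{t-z}\,\nu_f(dt)\Bigr|=|\av{1+zm}|\le1,\qquad\im z>0\,.
\]
By Stieltjes inversion, the finite signed measure $t\,\nu_f(dt)$ has a density bounded by $1/\pi$ in absolute value. This proves (a).

(b) Let $\nu$ be a limit law. Along a further subsequence, the ESD converges to $\nu$ almost surely. By independence and Fubini's theorem, the same holds for some fixed realization of $(A_N)$. So we may assume that $(A_N)$ is deterministic and that the expected ESD converges to $\nu$ along a subsequence. Take $a$ and $H$ from Proposition \ref{p.model}. By \eqref{eq.sc}, $\nu^{\rm sc}(\bbr)\le\tau(p_Z)=|Z(F)|$.

For $t>0$, the operator $tH$ satisfies (H1). By Proposition \ref{p.atoms}, the law of $a+tH$ therefore dominates the atomic part of $\nu$. By Lemma \ref{l.reduce} and \eqref{eq.sc}, it also dominates $\nu^{\rm sc}$. These two parts are mutually singular, so $\law(a+tH)\ge\nu^{\rm sing}$. Given $L,\delta>0$, it follows for $t>L/\delta$ that
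\[
 \nu^{\rm sing}([-L,L])\le\law(t^{-1}a+H)([-\delta,\delta])\,.
\]
As $t\to\infty$, $t^{-1}a+H\to H$ in measure, and so $\nu^{\rm sing}([-L,L])\le\nu_f([-\delta,\delta])$. Letting $\delta\downarrow0$ and $L\to\infty$ gives $\nu^{\rm sing}(\bbr)\le\nu_f(\{0\})=\kappa(F)$.

The first bound is attained for $A_N=0$, by (a). For the second, take a bounded real $\varphi$ whose distribution under $\ell$ is singular continuous, and let $A_N(i,j)=\widehat\varphi(j-i)$. The measures $\E[\esd(A_N+\ol G_N)]$ have bounded second moments, so Proposition \ref{p.model} applies along some subsequence, with $a=\varphi$. Now $p_Z$ commutes with $a$, and $\mu_{a,p_Z}(\cdot)=|Z\cap\varphi^{-1}(\cdot)|$ is singular continuous with mass $|Z|$. By \eqref{eq.sc}, the bound is attained.

The final equivalence is immediate from (a) and (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
We use a weighted form of the bound on the Stieltjes transform in \cite{biane}. Let $X:=a+b^{1/2}\xi b^{1/2}$, and let $\cM$ be the von Neumann algebra generated by $a$ and $b$. Suppose first that $a$ and $b$ are bounded. Take $M$ as in Fact \ref{f.dyson}, and put $\gamma:=\tau(bM)$. This is the Stieltjes transform of the measure
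\[
 \sigma(K):=\tau\bigl(b^{1/2}\one_K(X)b^{1/2}\bigr)\,.
\]
Since $\im M=M^*(\im z+b\im\gamma)M$, we have
\[
 \im\gamma\ge\bigl\|b^{1/2}Mb^{1/2}\bigr\|_2^2\,\im\gamma\ge|\gamma|^2\im\gamma\,.
\]
Thus $\im\gamma\le1$. By Stieltjes inversion, for every continuous $\psi\ge0$ of compact support,
\begin{equation}\label{eq.weighted}
 \tau\bigl(b^{1/2}\psi(X)b^{1/2}\bigr)\le\frac1\pi\int_\bbr\psi(t)\,dt\,.
\end{equation}
For general $a$ and $b$, apply this to their spectral truncations, which converge in measure. Fatou's lemma shows that \eqref{eq.weighted} still holds. So $\sigma$ vanishes on Lebesgue null sets.

Let $K$ be a Lebesgue null set carrying the singular part of $\law(X)$. Then $b^{1/2}\one_K(X)=0$, that is, $\one_K(X)\le p$. By Lemma \ref{l.reduce}, $\law(X)$ and $\mu_{a,p}$ agree on $K$, and both are absolutely continuous outside $K$.
\end{proof}

\begin{remark}
Theorem \ref{t2} also bounds the singular part for a centered stationary Gaussian field with an arbitrary spectral measure. Let $f$ be the density of the absolutely continuous part of that measure. In law, the field is the sum of one satisfying \eqref{eq.cov} and an independent one, and the latter can be absorbed into $A_N$. So the two inequalities in {\rm(b)} hold for every limit law.
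\end{remark}

\begin{remark}
For Toeplitz matrices $A_N$ with a real symbol $\varphi\in L^2$, Theorem \ref{t3} is explicit. The rank in \eqref{eq.atoms} is $|I\cap J\cap\{\varphi\ne\lambda\}|$, and $\nu^{\rm sc}$ is the singular continuous part of the measure $|Z\cap\varphi^{-1}(\cdot)|$.
\end{remark}

\begin{remark}
The constant $1/\pi$ in Theorem \ref{t2}{\rm(a)} cannot be lowered. The density of $\mu_s$, which is $\nu_f$ for $f=1/(8\pi^2)$, attains the bound at $x=\sqrt2$.
\end{remark}

\section{Appendix}\label{sec:appendix}

This section states the known results on which Section \ref{sec:proof} relies. For the first, see \citet{nelson} and \citet{FK}. Recall that $T_n\to T$ in measure if $\tau(\one(|T_n-T|>\delta))\to0$ for every $\delta>0$. For functions on $\Omega$ this is the usual notion.

\begin{fact}\label{f.measure}
Let $\cN$ be a von Neumann algebra with a faithful normal tracial state $\tau$. The closed densely defined operators affiliated with $\cN$ form a complete metrizable topological $*$-algebra for convergence in measure, and the following hold.
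\begin{enumerate}
\item One has $\rk T^*=\rk T$, $\rk(T+T')\le\rk T+\rk T'$ and $\rk(TT')\le\rk T\wedge\rk T'$. An element is invertible in this algebra if and only if its rank is $1$.
\item The positive cone is closed, and $\tau(T^*T)=\tau(TT^*)$. If $0\le T_n\to T$ in measure, then $\tau(T)\le\liminf_n\tau(T_n)$ (Fatou's lemma).
\item Convergence in $L^1$ implies convergence in measure. Let $(Y_n)$ be bounded in $L^2$. If $Y_n\to0$ in measure, then $\|Y_n\|_1\to0$. If $T_n\to0$ in measure, then $T_nY_n\to0$ and $Y_nT_n\to0$ in measure.
\item If $T_n\to T$ in measure and all are self-adjoint, then $\psi(T_n)\to\psi(T)$ in measure for every $\psi\in C_0(\bbr)$, and $\law(T_n)\to\law(T)$ weakly.
\end{enumerate}
\end{fact}

The first two parts of the next fact are classical; see \citet{jaksic}. The third is due to \citet{poltoratski}, and is stated in this form in \citet{JL}.

\begin{fact}\label{f.ratio}
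Let $\nu$ and $\sigma$ be finite positive measures on $\bbr$, with $\nu\ne0$. Write $\sigma=\phi\,\nu+\sigma'$, where $\sigma'$ is singular with respect to $\nu$. For $\nu^{\rm sing}$-almost every $\lambda$, as $\eps\downarrow0$ with $z=\lambda+\iota\eps$:
\begin{enumerate}
\item $\im g_\nu(z)\to\infty$;
\item $\im g_\sigma(z)/\im g_\nu(z)\to\phi(\lambda)$;
\item if $\sigma'=0$, then $g_\sigma(z)/g_\nu(z)\to\phi(\lambda)$.
\end{enumerate}
\end{fact}

The last fact is the Dyson equation for an $\cM$-valued semicircular element with covariance $T\mapsto\tau(bT)b$; see Chapters 9 and 10 of \citet{MS}.

\begin{fact}\label{f.dyson}
Let $\xi$ be a standard semicircular element free from a von Neumann subalgebra $\cM$, and let $a=a^*$ and $b\ge0$ belong to $\cM$. For $\im z>0$, the operator $M:=\E_\cM[(a+b^{1/2}\xi b^{1/2}-z)^{-1}]$ satisfies
\[
 \bigl(a-z-\tau(bM)\,b\bigr)M=1\,.
\]
\end{fact}

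\end{document}
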